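# OPTIMAL RESEARCH AND DEVELOPMENT CYCLES UNDER AN INCREMENTAL TAX INCENTIVE WITH MULTI-PERIOD MEMORY

Claude

*Autonomous unpublished manuscript*

A firm earns a premium on R and D spending above the average of its last $m$ expenditures, and pays a penalty at a smaller rate below it. Its profit function is bounded and upper semi-continuous. For $m\ge4$ and discount factor $\alpha\ge1-m^{-C}$, with $C$ a large absolute constant, some optimal spending sequence is either constant or eventually periodic with one high phase, one low phase, and a period between $m+1$ and $2m$. All these periods occur, and some restriction on $\alpha$ is necessary when $m\ge5$. For $m=3$ and every discount factor, the eventual period can be taken in $\{1,2,4,5,6\}$.

dynamic programming * economics * periodic control * taxation

## 1. Introduction

An incremental tax credit rewards the part of a firm's R and D expenditures (RDE) that exceeds a base computed from its own past. The U.S. program of 1981 used a three-year average as the base. L'Écuyer, Haurie and Hollander [9] showed that such a credit can make a profit maximizing firm spend in cycles. For a one-period memory and a premium larger than the penalty, they proved that optimal RDE is constant or has period 2, and they computed it from a static problem. They treated longer memories only numerically, and observed a five-period cycle for a memory of three.

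This paper extends that characterization to a memory of $m$ periods, with no added assumption on the profit function. The main result concerns $m\ge4$ and discount factors $\alpha\ge1-m^{-C}$. Unless constant spending is optimal, the firm can optimally settle into $k$ periods of high and nondecreasing RDE followed by $l$ periods of low and nonincreasing RDE, where $k,l\le m<k+l$. The constant $C$ is large, so the legislated case $m=3$ is solved separately, for every $\alpha$.

Later work on these schemes addressed their cost [6] and necessary conditions in continuous time [10]; I have not seen the full text of either. A similar nonconcavity arises in pricing with gain-seeking consumers [7, 8], where Hu, Chen and Hu [7] obtain a cyclic policy in a special case. Cycle structure is also known when the reference is the extreme of the last $m$ prices [2] and when customers are willing to wait [3]. I know of no earlier bound on the optimal period that is polynomial in $m$ for a moving-average base and a general profit function. The closest argument is a graph coloring lemma of Antoniuk, Dudek and Ruciński [1], discussed in Section 3.

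Section 2 reduces the firm's problem to a finite dynamic program. Section 3 studies its undiscounted version. Section 4 derives the optimal RDE pattern, a static problem that identifies it, and examples showing the limits of the result. Section 5 solves the example of [9] exactly.

## 2. Optimal RDE under a moving-average incentive: A finite dynamic program

The model is that of [9]. Let $A=[0,b]$ with $b>0$, let $f:A\to\mathbb R$ be bounded and upper semi-continuous, and let $0<\alpha<1$. Given $x_0=(a_{-m},\dots,a_{-1})\in A^m$, the firm chooses $a_0,a_1,\dots\in A$ to maximize

$$\sum_{t\ge0}\alpha^t\big[f(a_t)+\delta\min(0,a_t-R_t)+\gamma\max(0,a_t-R_t)\big],\qquad R_t=\frac1m\sum_{j=1}^m a_{t-j}.\tag1$$

The optimal value is $V_*(x_0)$. **Throughout, $\Delta=\gamma-\delta>0$.** Put

$$N=m+1,\qquad Z=\sum_{j=1}^m\alpha^j,\qquad \kappa=1-Z/m,\qquad \varphi(p)=\max_{a\in A}\,(f(a)+pa).$$

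The function $\varphi$ is convex, and each maximizing $a$ is a subgradient. Let $\chi(p)=\chi(0)+\bar ap$ be the affine function that agrees with $\varphi$ at $\delta\kappa$ and $\gamma\kappa$. For $0\le z\le Z$ define

$$F_1(z)=(\varphi-\chi)(\gamma\kappa+\Delta z/m),\qquad F_0(z)=(\varphi-\chi)(\delta\kappa-\Delta z/m).\tag2$$

Both functions are convex and nondecreasing, and they vanish at 0. Call $f$ *responsive* if they are not both identically zero.

For a *regime sequence* $s_0,s_1,\dots\in\{0,1\}$, set

$$r_t=\delta+\Delta s_t,\qquad p_t=r_t-\frac1m\sum_{j=1}^m\alpha^jr_{t+j},\qquad z_t=\sum_{j=1}^m\alpha^j\,\mathbf 1[s_{t+j}\ne s_t].\tag3$$

Consider the dynamic program with state $(s_t,\dots,s_{t+m-1})$, decision $s_{t+m}$, reward $F_{s_t}(z_t)$ and discount factor $\alpha$. Let $U$ be its value function. An *optimal cycle* is a cycle of distinct states along which every decision is optimal. Graphs of finite histories are a known tool when the actions form a finite set [5]. Here the finiteness comes from the two slopes of the incentive.

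**Proposition 1.** *(i) We have*

$$V_*(x_0)=\frac{\chi(0)}{1-\alpha}+\max_{s_0,\dots,s_{m-1}}\Big\{U(s_0,\dots,s_{m-1})+\frac1m\sum_{t=0}^{m-1}\alpha^tr_t\sum_{j=t+1}^m(\bar a-a_{t-j})\Big\}.\tag4$$

*An RDE sequence is optimal if and only if each $a_t$ maximizes $f(a)+p_ta$ for a regime sequence that starts at a maximizer in (4) and makes only optimal decisions. In that case $a_t\ge R_t$ when $s_t=1$, and $a_t\le R_t$ when $s_t=0$.*

*(ii) If $f$ is not responsive, then $a_t\equiv\bar a$ is optimal for every $x_0$. If $f$ is responsive, then $U>0$.*

**Proof.** (i) The incentive at time $t$ is the maximum of $r_t(a_t-R_t)$ over $s_t\in\{0,1\}$. We may therefore maximize jointly over both sequences. Collecting the coefficients of each $a_t$, the joint objective is

$$\sum_{t\ge0}\alpha^t(f(a_t)+p_ta_t)-\frac1m\sum_{t=0}^{m-1}\alpha^tr_t\sum_{j=t+1}^ma_{t-j}.$$

Maximizing over $a_t$ gives $\varphi(p_t)=\chi(p_t)+F_{s_t}(z_t)$. Since $\sum_t\alpha^tp_t=\sum_{t<m}\alpha^t(1-t/m)r_t$, formula (4) follows. The other assertions describe the joint maximizers.

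(ii) If $f$ is not responsive, then $\varphi=\chi$ on an interval containing all possible $p_t$. At an interior point the maximizer must be $\bar a$. Thus $f(\bar a)=\chi(0)$, and $\bar a$ is a maximizer throughout the interval. If $f$ is responsive, some reward is positive, and every state can be reached from every other. ∎

A stationary optimal rule thus yields an optimal RDE sequence with eventual period at most $2^m$. The next two sections lower this bound to $2m$ for a patient firm.

## 3. The undiscounted problem

In this section $m\ge4$. Let $G_0,G_1:\{0,\dots,m\}\to[0,\infty)$ be convex, zero at 0, and not both identically zero. Then $G_i(d)/d$ is nondecreasing and is at most $G_i(d)-G_i(d-1)$. Constants in $O(\cdot)$ are absolute.

A *word* $w$ is a binary sequence $(s_t)_{t\in\mathbb Z}$ with a specified period $|w|$. Sums and counts are taken over one period. A *factor* is a string of consecutive symbols, and $w^n$ is $w$ with period $n|w|$. Position $t$ *sees* positions $t+1,\dots,t+m$. Let $d_t$ be the number of these whose symbol differs from $s_t$, and put

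$$P(w)=\sum_tG_{s_t}(d_t).$$

Maximal runs of ones are *bursts*, and maximal runs of zeros are *gaps*. A nonconstant word is *regular* if every run has length at most $m$ and every two consecutive runs have total length at least $m$.

Multiply $G_0$ and $G_1$ by a common factor so that

$$\max_{k,l\le m<k+l}\frac{P(1^k0^l)}{k+l}=1.\tag5$$

Then $G_i\le N$. The *loss* of $w$ is $D(w)=|w|-P(w)$.

When $G_0$ and $G_1$ are linear, $P$ counts unequal pairs within distance $m$, up to a factor. In that case the inequality $D\ge0$ is essentially Lemma 2.2 of [1]. Regular words and their run-by-run evaluation come from its proof. We need general convex $G_i$, and we also need to show that irregular words lose a definite amount. No result of [1] is assumed.

In a regular word, the $j$-th one from the end of a burst sees $\min(N-j,l)$ zeros, where $l$ is the length of the next gap. The same holds with the symbols exchanged. Define

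$$\beta_1(k)=k-\sum_{j=1}^kG_1(N-j)+\sum_{d=k+1}^m\big(G_0(d)-G_0(k)\big),$$

and define $\beta_0$ by exchanging $G_0$ and $G_1$. Summing over the runs gives, for regular $w$,

$$D(w)=\sum_{\text{bursts}}\beta_1(k)+\sum_{\text{gaps}}\beta_0(l),\tag6$$

where $k$ and $l$ are the run lengths. Put $\varepsilon=1/(4m)$.

**Lemma 1.** *For $1\le k,l\le m$, the sum $\beta=\beta_1(k)+\beta_0(l)$ is nonnegative, and it vanishes for some pair. If $\beta<2\varepsilon$, then $G_1(l)+G_0(k)>1$ and $k+l\ge N$. The last inequality is strict if also $k,l\ge2$.*

**Proof.** If $k+l\ge N$, then $\beta=D(1^k0^l)$, whose minimum is zero by (5). Put $Y=kG_1(l)+lG_0(k)$.

If $k+l\le m$, the definitions give $\beta\ge k+l-Y$. With $k'=N-l>k$, we have $N\ge P(1^{k'}0^l)\ge(k'/k)Y$. Hence $\beta\ge l(k'-k)/k'\ge1/m$.

If $k+l=N$ and $k,l\ge2$, then $\beta=N-Y$. The $G_1$ terms of $P(1^{k+1}0^l)+P(1^k0^{l+1})$ are

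$$(k+1)G_1(l)+G_1(l-1)+(k-1)G_1(l+1)\ge\Big(2+\frac{N-2}{kl}\Big)kG_1(l).$$

The $G_0$ terms satisfy the symmetric bound. By (5) and $kl\le N^2/4$, we get $N+1\ge(1+2(N-2)/N^2)Y$. Therefore

$$\beta\ge\frac{N(N-4)}{N^2+2N-4}\ge\frac17>2\varepsilon.$$

Finally, if $\beta<2\varepsilon$, then $m(G_1(l)+G_0(k))\ge Y\ge P(1^k0^l)=k+l-\beta>m$. ∎

Let $e_i=\beta_i-\min\beta_i$. The two minima sum to zero, so (6) also holds with $e_i$ in place of $\beta_i$. Define the nonempty sets

$$K=\{k:e_1(k)<\varepsilon\},\qquad L=\{l:e_0(l)<\varepsilon\}.$$

By Lemma 1 they do not both contain 1. The result we seek, Proposition 2, is symmetric in the two symbols, so we assume $1\notin L$.

A burst occupying $[u,v]$ is *linked* to a burst $[u',v']$ if

$$u\le u'-N\le v\le v'-N.\tag7$$

Each burst has at most one successor and one predecessor under this relation, so the bursts split into *chains*. By periodicity, a chain is finite or doubly infinite. Consecutive ones in a chain are at most $N$ apart.

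Let $\Gamma$ be a union of chains, invariant under translation by $|w|$. A *step* moves all its bursts one position to the right, giving $w^+$, or to the left, giving $w^-$.

**Lemma 2.** $P(w^+)+P(w^-)\ge2P(w)$.

**Proof.** Let $\xi_i$ be the positions of the ones in increasing order, and let $n_t$ be the number of ones seen from $t$. Write $G_0(n)=\sum_{c=0}^{m-1}\mu_c(n-c)_+$ with $\mu_c\ge0$. Counting the pairs $(t,i)$ with $t<\xi_i\le\xi_{i+c}\le t+m$ gives $\sum_t(n_t-c)_+=\sum_i(m-\xi_{i+c}+\xi_i)_+$. Hence

$$P=\sum_iG_1(m-n_{\xi_i})+\sum_{c,i}\mu_c(m-\xi_{i+c}+\xi_i)_+-\sum_iG_0(n_{\xi_i}).\tag8$$

Take a burst $B$ and a later burst $B'$, exactly one of which is in $\Gamma$. Put

$$X=\{t\in B:t+m\in B'\},\qquad X'=\{t\in B:t+N\in B'\}.$$

The step that moves them apart lowers $n_t$ by one for the ones in $X$. The opposite step raises it by one for the ones in $X'$. Every change in a count $n_{\xi_i}$ arises in this way, and each one is affected by at most one $B'$.

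The inequality $|X'|>|X|$ is equivalent to (7), so here $|X'|\le|X|$. If $X$ is nonempty, then $n_t$ takes a single value $n\in[1,m-1]$ on $X\cup X'$. The pair's contribution to the second difference of the first sum in (8) is

$$|X|\big(G_1(m-n+1)-G_1(m-n)\big)-|X'|\big(G_1(m-n)-G_1(m-n-1)\big)\ge0.$$

A term of the second sum has a nonzero second difference only when $\xi_{i+c}-\xi_i=m$ and exactly one of these two ones moves. The pair thus contributes $|X|\mu_n$ there. Together with the third sum, this gives

$$|X|\mu_n+|X|\big(G_0(n)-G_0(n-1)\big)-|X'|\big(G_0(n+1)-G_0(n)\big),$$

which equals $(|X|-|X'|)(G_0(n+1)-G_0(n))\ge0$. ∎

Suppose $\Gamma$ contains some bursts but not all. Choose a direction in which the first step does not increase $D$. Repeat the step until two bursts merge or a new link appears. We call this a *slide*. By Lemma 2, no step of a slide increases $D$. A slide ends with fewer bursts, or with the same number of bursts and more links. Exchanging the symbols defines links and slides for gaps.

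A *marked word* is a nonconstant word with one distinguished gap of length at least $m$ in each period. The value of $P$ does not depend on the length of this gap. When sliding bursts of a marked word, we ignore links across the marked gap and restore its length after each step. Apply Lemma 2 with that gap temporarily lengthened, and note that the two steps change $|w|$ by opposite amounts. It follows that such a slide again never increases $D$. It terminates because $P$ is bounded when the number of ones is fixed, so $|w|$ stays bounded.

Put $E=D-e_0(m)$ for marked words and $E=D$ for unmarked words. Call a word *good* if $E<\varepsilon$.

**Lemma 3.** *Always $E\ge0$. A good word is nonconstant and has no run longer than $m$. Slides transform any good marked word into a good regular one.*

**Proof.** Constant words have $D=|w|$. Deleting the first symbol of a run longer than $m$ preserves $P$ and lowers $D$ by one.

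Slide the chains of a marked word until there is only one between successive marked gaps. Consecutive bursts there are then linked, so by (7) any two consecutive runs have total length at least $N$. Shorten the runs longer than $m$ to length $m$. The result is regular, and (6) gives $E\ge0$.

Write a nonconstant unmarked $w$ so that it starts with 1. The marked word $w^n\,1\,0^m$ has loss $nD(w)$ plus a term bounded in $n$. Hence $D(w)\ge0$.

Since $E\ge0$, no deletion is possible in a good word. This proves the last two assertions. ∎

**Lemma 4.** *Suppose a step of bursts takes a good word $w$ to a good regular word $w'$, both marked or both unmarked. Then $w$ is regular.*

**Proof.** By (6), the burst lengths of $w'$ lie in $K$ and its gap lengths lie in $L\cup\{m\}$.

Each burst of $w'$ comes from a *group* in $w$. A group is either one burst, or two bursts separated by a single *stray* zero. Call the other gaps of $w$ *ordinary*. Each is at most one shorter than the corresponding gap of $w'$.

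Let a group have $k$ ones, and let an adjacent ordinary gap have length $g$. By Lemma 1 and $1\notin L$:

(a) $k\le m\le k+g$;

(b) if the group has a stray zero, then $k+g\ge N$ and $G_1(\min(g+1,m))+G_0(k)>1$.

If there is no stray zero, (a) shows that $w$ is regular. Suppose there is one. Place its group at positions $0,\dots,k$, with the stray at $j\in[1,k-1]$.

A successor of this stray must start at $j+N$, and a predecessor must end at $j-N$. By (a), the next two ordinary gaps start at $k+1\le N$ and at or after $k+N$. The previous two end at $-1$ and at or before $-N$. So a stray can be linked only to strays in adjacent groups.

Suppose its successor is at offset $j'$ in a group with $k'$ ones, across a gap of length $g$. Then $N=k-j+g+1+j'$, and (b) gives

$$j'<j,\qquad k'-j'>k-j.$$

Consequently, one step of a chain of strays, together with its translates, absorbs at most one stray per period into an ordinary gap.

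Slide such chains until no stray remains. All the words obtained are good. Properties (a) and (b) persist, because ordinary gaps only grow. The last step moves just one stray per period.

The value $P$ is invariant under time reversal. Indeed, the number of ones that see at least $c$ ones is $\#\{i:\xi_{i+c}-\xi_i\le m\}$, and likewise for zeros. We may therefore assume that the last stray moves from position 1 to position 0.

Let the preceding gap grow from $g$ to $g+1$. By Lemma 3, $g+1\le m$. By (b), $|w|>N$, so only the symbols at $-m$, $0$ and $1$ are affected. The symbol at $-m$ is a one by (a), and it now sees $g+1$ zeros instead of $g$. The symbol at $N$ is a zero by (b). Hence the displaced one sees as many zeros as before, while the displaced zero sees $k$ ones instead of $k-1$. Thus $P$ increases by

$$G_1(g+1)-G_1(g)+G_0(k)-G_0(k-1)\ge\frac{G_1(g+1)+G_0(k)}m>\varepsilon.$$

This makes $E$ negative, contrary to Lemma 3. ∎

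Call a gap of length $l$ *wide* if both adjacent bursts have length at least $m-l$. All gaps of a regular word are wide.

**Lemma 5.** *A good unmarked word with a wide gap is regular.*

**Proof.** Every good marked word is regular: apply Lemma 4 backward along the slides of Lemma 3.

Insert $m-l$ zeros at the front of the wide gap and mark it. The new zeros contribute $\sum_{j=l+1}^mG_0(N-j)$ to $P$. Among the old symbols, only the last $m-l$ ones before the gap are affected, and they gain $\sum_{d=l+1}^m(G_1(d)-G_1(l))$. So $D$ changes by $\beta_0(m)-\beta_0(l)\le e_0(m)$. The marked word is good, hence regular. Since the gap was wide, the original word is regular too. ∎

Let $\mathcal S$ be the set of words that contain none of the factors $1^{m-l}0^l1^{m-l}$, $1\le l\le m$. A nonconstant word lies in $\mathcal S$ exactly when it has no wide gap.

**Lemma 6.** *Every $w\in\mathcal S$ satisfies $D(w)\ge\rho|w|$, where $\rho=\varepsilon/(7(2N+1)^{72})$.*

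**Proof.** Choose $w\in\mathcal S$ to minimize, lexicographically,

$$\big(D(w),\ \#\text{bursts},\ -\#\text{links}\big)/|w|.\tag9$$

Each coordinate is the average of a function of factors of length $2N$, and these factors decide membership in $\mathcal S$. If one of them occurs twice in a period, the word splits there into two shorter words of $\mathcal S$, and (9) is a weighted average of their vectors. So a minimizer exists whose $|w|$ factors of length $2N$ are distinct.

It suffices to prove the bound for this $w$, which we may assume nonconstant. By minimality, *every slide of any $w^n$ leaves $\mathcal S$ at some step.*

We claim that an interval $W$ of $m$ positions meets at most six chains. Suppose it meets seven. Set aside three of them that extend furthest to the right and three that extend furthest to the left. Let $\Gamma_0$ be one of the seven that remains. Choose $n$ so that $\Gamma=\Gamma_0+n|w|\mathbb Z$ contains none of the other six, and slide $\Gamma$ in $w^n$.

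Consider the first step that produces a factor $1^{m-l}0^l1^{m-l}$, on an interval $I$. After translating $I$, we may assume that this step changes a position of $I$ by moving $\Gamma_0$. Since $|I|\ge m$, the interval $W$ does not have points on both sides of $I$. Say it has none to the right; the other case is symmetric.

Each of the three right chains has a one at or before $\max I$, and a one beyond the changed position. Each therefore has a one in $I\cup\{\max I+1\}$. But this set meets at most two bursts of the new word, and each of them contains at most one unmoved burst. This contradiction proves the claim.

By (7), at most two bursts of a chain meet $W$. A factor of length $2N\le3m$ thus meets at most 36 bursts. It is determined by their endpoints, so $|w|\le(2N+1)^{72}$.

There are at least two chains, since otherwise all gaps would be wide. If some chain is finite, we can slide it, with its translates, in $w^2$. Otherwise every chain meets every interval of $N$ positions. There are then at most seven chains, and translation by $|w|$ permutes them. In either case a slide is available in some $w^n$ with $n\le7$.

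Suppose $nD(w)<\varepsilon$. The first word of this slide outside $\mathcal S$ is regular by Lemma 5. Its predecessor is then regular by Lemma 4, although it lies in $\mathcal S$. This is impossible, so $D(w)\ge\varepsilon/7$. ∎

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. If the $|w|$ factors of length $m$ of $w$ are distinct and $D(w)\le m^{-C_0}|w|$, then $w=1^k0^l$ with $k\in K$ and $l\in L$.*

**Proof.** Take $C_0$ so that $m^{-C_0}\le\rho/2$ for all $m\ge4$. Then $w$ is nonconstant and, by Lemma 6, has a wide gap. Since its factors are distinct, its runs have length at most $m$, and it has at most one wide gap of each length.

Replace each wide gap by $010$. This gives a word of $\mathcal S$ of length at least $|w|-m^2$, and changes $D$ by $O(m^3)$. Lemma 6 yields

$$\rho(|w|-m^2)\le\rho|w|/2+O(m^3).$$

Hence $|w|=O(m^3/\rho)$, which is polynomial in $m$. For $C_0$ large enough, $w$ is therefore good. By Lemma 5 and (6), it is regular with run lengths in $K$ and $L$.

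Let $k_0=\min K$. By Lemma 1, every burst with its following gap contains the factor $1^{k_0}0^{m-k_0}$. So there is only one burst per period. ∎

## 4. Optimal RDE under a piecewise linear incentive with $m$-period memory

The next proposition is the main result. Its proof compares discounted and average rewards, in the spirit of Blackwell [4]. The threshold on $\alpha$ does not depend on $f$, $b$, $\gamma$, $\delta$ or $x_0$.

**Proposition 3.** *There is an absolute constant $C$ such that the following holds whenever $m\ge4$, $1-m^{-C}\le\alpha<1$, $\delta<\gamma$ and $f$ is responsive.*

*(i) Every optimal cycle has the form $1^k0^l$ with $k,l\le m<k+l$.*

*(ii) From every $x_0$, some optimal RDE sequence is eventually periodic with least period $k+l\in[m+1,2m]$, for such a pair. Each cycle consists of $k$ nondecreasing expenditures with $a_t\ge\max(\bar a,R_t)$, followed by $l$ nonincreasing expenditures with $a_t\le\min(\bar a,R_t)$.*

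**Proof.** (i) Put $G_i(d)=F_i(dZ/m)$, and scale the rewards so that (5) holds. Then $0\le F_i\le N$. We may assume $\alpha^m\ge1/2$.

If $d_t\in\{0,m\}$, then $z_t=d_tZ/m$. Otherwise both numbers are at most $Z-\alpha^m$, and they differ by at most $m^2(1-\alpha)$. By convexity, $F_i$ has slope at most $2N$ on $[0,Z-\alpha^m]$. So the mean reward $M(w)$ around any cycle satisfies

$$\big|M(w)-P(w)/|w|\big|\le2Nm^2(1-\alpha).\tag{10}$$

Any state can be reached from any other in $m$ decisions. Hence $\min U\ge\alpha^m\max U$, and so $\max U-\min U\le mN$. Summing the Bellman inequalities around a cycle shows that $M(w)$ is at most $1-\alpha$ times the average of $U$ on it, with equality for an optimal cycle.

Compare an optimal cycle $w$ with a maximizer in (5). Using (10), we get

$$D(w)/|w|\le(4Nm^2+mN)(1-\alpha).\tag{11}$$

For $C$ large enough, Proposition 2 and Lemma 1 give (i).

(ii) Follow a stationary optimal rule from a maximizer in (4), and let $a_t$ be the largest maximizer of $f(a)+p_ta$. This choice is nondecreasing in $p_t$. It is at least $\bar a$ when $s_t=1$ and at most $\bar a$ when $s_t=0$. Along each run of the cycle, $z_t$ increases, so $p_t$ rises in the burst and falls in the gap. With Proposition 1, this gives the stated pattern.

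Since $U>0$, some reward on the cycle is positive, and there $a_t\ne\bar a$. One of the sets $\{t:a_t>\bar a\}$ and $\{t:a_t<\bar a\}$ is thus a nonempty proper interval modulo $k+l$. So the least period is $k+l$. ∎

As for $m=1$ in [9], the cycle can be found from a static problem. Let $c_j=\sum_{i=j}^m\alpha^i$, with $c_j=0$ for $j>m$. Define

$$B_0(l)=\sum_{j=1}^l\alpha^{l-j}F_0(c_j)-\sum_{j=1}^{m-l}\alpha^{-j}\big(F_1(c_j)-F_1(c_j-c_{j+l})\big),$$

and define $B_1$ by exchanging $F_0$ and $F_1$.

**Corollary 1.** *Under the assumptions of Proposition 3, with $C$ large enough, the optimal cycles are exactly the words $1^k0^l$ that solve*

$$\max_{k,l\le m<k+l}\ J(k,l)=\frac{B_0(l)+\alpha^lB_1(k)}{1-\alpha^{k+l}}.\tag{12}$$

*If the solution is unique, then every optimal RDE sequence, from every $x_0$, eventually alternates $k$ periods with $a_t>R_t$ and $l$ periods with $a_t\le R_t$.*

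**Proof.** On the cycle $1^k0^l$, the $j$-th one from the end of the burst has $z_t=c_j-c_{j+l}$, and symmetrically for zeros. For $m-l\le i\le k$, following the cycle from the state $1^i0^{m-i}$ therefore earns

$$\sum_{j=1}^i\alpha^{i-j}F_1(c_j)+\alpha^iJ(k,l).\tag{13}$$

With the scaling used above, this amount is within $2mN$ of $M(1^k0^l)/(1-\alpha)$. Hence $(1-\alpha)J(k,l)=M(1^k0^l)+O(m^2(1-\alpha))$.

By (5) and (10), a solution of (12) has loss $O(m^4(1-\alpha))<\varepsilon$. It thus lies in $K\times L$, as every optimal cycle does. All cycles in $K\times L$ pass through the state $1^{k_0}0^{m-k_0}$. By (13), those that attain $U$ there are exactly those that maximize $J$.

For any optimal RDE sequence, $s_t=\mathbf 1[a_t>R_t]$ is an optimal regime sequence. Each transition that it uses infinitely often lies on an optimal cycle. This proves the last assertion. ∎

Short memories need no restriction on $\alpha$ for the bound $2m$. For $m=2$ there are only four states. For $m=3$ we have the following.

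**Proposition 4.** *Let $m=3$, $0<\alpha<1$ and $\delta<\gamma$, and let $f$ be responsive. From every $x_0$, some optimal RDE sequence eventually has the two-phase pattern of Proposition 3(ii), with $k,l\le3$ and least period $k+l\in\{2,4,5,6\}$.*

**Proof.** Use the stationary rule that chooses 1 whenever 1 is optimal. The states $0ij$ and $1ij$ have the same two successors. Decision 1 weakly raises the reward at $0ij$ and weakly lowers it at $1ij$. So if the rule treats the two states differently, it chooses 1 at $0ij$ and 0 at $1ij$.

A cycle of the rule with two or more bursts contains each of $01$ and $10$ twice. It therefore visits $001$, $101$, $010$ and $110$. Distinct states of a cycle have distinct successors, so $101\to010\to101$. This cycle misses $001$, a contradiction. Constant cycles are excluded by $U>0$. Hence the cycle is $1^k0^l$ with $k,l\le3$.

It remains to exclude period 3. On the cycle $100\to001\to010\to100$,

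$$U(100)=F_1(\alpha+\alpha^2)+\alpha F_0(\alpha^2)+\alpha^2U(010),$$

$$U(010)=F_0(\alpha)+\alpha F_1(\alpha+\alpha^2)+\alpha^2U(001).$$

Compare these with the detours $100\to000\to001$ and $010\to101\to010$. The continuation values cancel in the sum of the two gains, which equals

$$\begin{aligned}&\big[F_1(\alpha+\alpha^2+\alpha^3)-F_1(\alpha+\alpha^2)\big]-\alpha\big[F_1(\alpha+\alpha^2)-F_1(\alpha+\alpha^3)\big]\\&\quad+\big[F_0(\alpha+\alpha^3)-F_0(\alpha)\big]-\alpha\big[F_0(\alpha^2)-F_0(\alpha^3)\big].\end{aligned}$$

Each line is nonnegative, because $F_i$ is convex and nondecreasing and $\alpha(\alpha^2-\alpha^3)<\alpha^3$. Neither gain can be positive, so both detours are optimal. The rule then chooses 1 at $010$, a contradiction.

On the cycle $011\to110\to101\to011$, the same calculation with the symbols exchanged shows that 1 is optimal at $011$. This is again a contradiction. The pattern of expenditures follows as in Proposition 3(ii). ∎

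The range of periods in Proposition 3 is exact, and the threshold on $\alpha$ must tend to 1 as $m$ grows.

**Proposition 5.** *Let $b=\gamma=1$ and $\delta=0$.*

*(a) For $m\ge4$, $1\le k\le m$ and each $\alpha$ close enough to 1, there is an $f$ whose only optimal cycle is $1^k0^m$.*

*(b) For $m\ge5$ and $\alpha\le1/7$, there are $f$ and $x_0$ whose unique optimal RDE sequence has least period $m^2-m-4>2m$.*

*(c) For $m\ge5$ and $\alpha\le1-4/m$, the conclusion of Proposition 3(ii) fails for some responsive $f$ and some $x_0$.*

**Proof.** (a) We first construct $G_0,G_1$ for which $(k,m)$ is the only maximizer in (5), before scaling. For $k=1$, take $G_0=0$ and $G_1(d)=\mathbf 1[d=m]$. For $k\ge2$, put $\lambda=N-k-\frac12$ and

$$G_0(d)=(d-\nu)_+,\qquad G_1(d)=\lambda m\,\mathbf 1[d=m],\qquad \Pi(i)=\sum_{d=1}^mG_0(\min(d,i)).$$

We have $\Pi(k)>\lambda k$ at $\nu=0$, and $\Pi(k)=N-k\le\lambda k$ at $\nu=k-1$. Choose $\nu\in[0,k-1]$ with $\Pi(k)=\lambda k$.

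The increments of $\Pi(i)-\lambda i$ are $(N-i)(G_0(i)-G_0(i-1))-\lambda$. They are negative for $i\le\nu$, positive for $\nu+1\le i\le k$, and negative for $i>k$. So $\Pi(i)<\lambda i$ for all positive $i\ne k$. Consequently, for $i,l\le m<i+l$,

$$P(1^i0^l)\le\Pi(i)+\lambda m\,\mathbf 1[l=m]\le\lambda(i+l),$$

with equality throughout exactly at $(k,m)$.

Let $F_i$ interpolate linearly the values $\tau G_i(d)$ at the points $dZ/m$, for a small $\tau>0$. Define $\varphi$ by (2), with $\chi(p)=p/2$ and $\varphi=\chi$ on $[\delta\kappa,\gamma\kappa]$. This function is convex and piecewise linear, with slopes in $A$. It is realized by letting $f(a)$ be the intercept of the piece with slope $a$, and a sufficiently negative constant for all other $a$. Proposition 3(i) and (11) now give (a).

For (b) and (c), take $f(0)=0$, $f(1)=\theta/m-1$, and $f=-2$ on $(0,1)$. Replacing an interior expenditure by 0 is a strict improvement, so optimal sequences are binary. Write a binary history with its oldest entry first, and let $n$ be its number of ones. After multiplication by $m$, the payoff is $a_t(\theta-n)$.

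(b) Let $\theta=2+\alpha/2$ and $H=\theta/(1-\alpha)$. Then $\alpha/2+\alpha H<1/2$. The value function lies in $[0,H]$ and is nonincreasing in the history. Let $\Lambda\in[0,H]$ be the fall in the next value caused by spending now. The firm compares $\theta-n$ with $\alpha\Lambda$. So it spends if $n\le1$ and does not if $n\ge3$.

A history with $n=2$ is worth at most $\alpha/2+\alpha H$, and one with $n=1$ is worth at least $1+\alpha/2$. At $n=2$, therefore, $\Lambda<1/2$ if the oldest entry is 0, and $\Lambda\ge1-\alpha H>1/2$ if it is 1. The firm spends in the first case only. All these preferences are strict.

Let $h_j=1\,0^j\,1\,0^{m-2-j}$ for $1\le j\le m-3$. From $h_j$ with $j\ge2$, the rule produces $0\,1\,1\,0^{j-1}\,1\,0^{m-1-j}$ and reaches $h_{j-1}$. From $h_1$ it produces $0\,1\,0\,1\,1\,0^{m-3}\,1\,0$ and reaches $h_{m-3}$. No intermediate history is one of the $h_j$. The least period from $x_0=h_1$ is thus $(m-4)(m+2)+(m+4)=m^2-m-4$.

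(c) Let $\theta=3/2$ and $q=\lfloor N/2\rfloor$, so that $\alpha^q\le e^{-2}<1/5$. Spending at $n\ge2$ is never optimal. The positive payoffs in any $N$ consecutive periods total at most 2.

Suppose $n=1$ at time $t$, and that this one stays in the history through time $t+q-1$. Spending at once earns $1/2$. A first expenditure at a time in $(t,t+q)$ is strictly improved by advancing it to $t$. Waiting longer earns at most $2\alpha^q/(1-\alpha^N)<1/2$. So the firm spends at $t$.

Start with a single expenditure at time $q-N$. By the above, the firm spends exactly at the times congruent to $0$ or $q$ modulo $N$. For even $N$ the period is less than $N$. For odd $N$ each period has two separate high phases. The unique optimal sequence is nonconstant, so $f$ is responsive. ∎

## 5. A numerical illustration

The example of [9] has $m=3$, $\delta=0$, $\gamma=0.5$, $\alpha=0.9$, $b=4$ and $f(a)=2\ln(1+a)-a$. For all relevant $p$, the unique maximizer of $f(a)+pa$ is $(1+p)/(1-p)$.

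Proposition 1(i) holds for any affine $\chi$, with rewards $(\varphi-\chi)(p_t)$. Take $\chi(p)=2\ln2-1+p$, so that the reward is $-2\ln(1-p_t)-2p_t$. Table 1 gives the value of each decision when the rule shown in bold is followed afterward.

**Table 1**

| STATE | DECISION 0 | DECISION 1 |
|---|---|---|
| 000 | 1.079 | **1.199** |
| 001 | 1.222 | **1.317** |
| 010 | **1.339** | 1.308 |
| 011 | **1.401** | 1.379 |
| 100 | **1.466** | 1.380 |
| 101 | **1.384** | 1.332 |
| 110 | **1.481** | 1.307 |
| 111 | **1.387** | 1.257 |

The bold entry is strictly larger in every row, so this rule is the unique optimal one. It enters the cycle $11000$ within two decisions. Whatever $x_0$ is, every optimal RDE sequence therefore runs, from period 2 on, through the cycle

$$27/13,\quad 3,\quad 0.7833,\quad 0.5917,\quad 0.5564.$$

Formula (4) gives $V_*(1,1,1)\approx5.3435$. Thus the five-period schedule that [9] obtained by approximation is exactly optimal, and it is reached from every initial history.

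## 6. Conclusion

When the premium exceeds the penalty, the two-period cycle of [9] is the case $m=1$ of a general pattern. For $m\ge4$, a sufficiently patient firm that responds to the incentive can optimally alternate one high phase and one low phase. Neither phase is longer than the memory, and the full cycle is longer than the memory.

Three questions remain. (1) For $m\ge5$, the least discount factor that guarantees this pattern lies between $1-4/m$ and $1-m^{-C}$, and no attempt was made to optimize $C$. (2) For impatient firms, the longest optimal period lies between $m^2-m-4$ and $2^m$. (3) The case $\delta>\gamma$ with $m\ge2$ has not been treated here.
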